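# Towards Understanding Top-$n$ Search for Sequence Labeling: A Limit Law for the $n$-Best Lists of Long Smoothed Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence labelers are trained either by summing over all outputs, as in conditional random fields (CRF), or by searching for the best one, as in the structured perceptron. Top-$n$ methods such as SAPO lie between the two and rely on a short list to represent the whole output space. We determine what this list contains. Our model is a chain of length $T\to\infty$ with arbitrary bounded finite-range scores, perturbed by i.i.d. noise with a bounded density, in which near-ties occur at a positive rate.

For fixed $n$, the list converges to a model-free object: the $n$ smallest subset sums of a Poisson process. For $n\to\infty$ with $\ln n=o(T)$, a typical entry makes about $(6\ln2/\pi^2)\ln n$ local edits to the Viterbi path, and the best entry corrects $(c+o(1))\ln n$ errors for an explicit $c$. If also $\ln n=o(\sqrt T)$, the whole list contains about $(3/\pi^2)\ln^2n$ ambiguous regions.

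In this model, top-$n$ marginals therefore approximate CRF marginals asymptotically no better than the Viterbi path does whenever $n=e^{o(T)}$. For the same class, we prove the quadratic scaling of near-optimal solutions conjectured by Aldous, Bordenave and Lelarge, with the exact constant.

## 1 Introduction

Training methods for sequence labeling fall into two main categories. Probabilistic methods such as CRF [1] take an expectation over all label sequences. Search-based methods such as the structured perceptron [2] use only the highest-scoring sequence. Sun et al. [3] connect them with SAPO, which replaces the CRF expectation by an expectation over the top-$n$ outputs. Top-$n$ lists also underlie $n$-best MIRA [4], smoothed max-margin training [5] and reranking [6].

The value of these methods depends on what the list contains, and three questions about this arise.

- First, the convergence theorem of [3] assumes that the top-$n$ update is close to the CRF gradient. It does not say how fast the error falls with $n$.
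- Second, [3] suggests that a moderate $n$ acts as a regularizer, but does not identify the term that it adds to the objective.
- Third, $n$-best lists are known to be redundant. A rule of thumb says that they encode about $\log_2n$ binary ambiguities [6]. How many do they encode, and how many errors can a reranker fix?

We answer these questions for long chains with slightly random scores. The answers depend on the model only through the behavior of its two best outputs near a tie. The contributions are as follows, all under assumptions (A1)–(A3) of Section 2.1 except the last.

- On the theoretical side, we give the limit law of the list for fixed $n$ (Theorem 1). For $1\ll\ln n\ll T$ we give its score range, its typical entry and its best entry. For $1\ll\ln n\ll\sqrt T$ we also give its total diversity (Theorem 2).
- On the learning side, we find the leading-order difference between SAPO and the perceptron, in both the update and the objective (Corollary 1).
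- On the optimization side, we prove the scaling conjecture of [7] for our class of dynamic programs (Corollary 2).
- For arbitrary output structures with independent noise of bounded density, we show that the $\ln^2n$ law for the score range survives as a lower bound (Theorem 3).

## 2 Proposed framework

We first define the model and the quantities that describe a list. We then compare the setting with the classical ones.

### 2.1 Top-$n$ search on a smoothed chain

A labeling $y$ assigns one of $L\ge2$ labels $y(t)$ to each position $t=1,\dots,T$. Fix integers $K\ge1$ and $0\le k\le K$. *Window* $t$ consists of the positions $\max(1,t-K),\dots,t$. The *part* $\sigma_t(y)$ is the tuple of labels at positions $\max(1,t-k),\dots,t$. The score is

$$S(y)=\sum_{t=1}^T\big[s_t(y)+\xi_t(\sigma_t(y))\big].$$

**(A1) Local scores.** Each $s_t$ is a deterministic function of the labels in window $t$, with values in $[-B,B]\cup\{-\infty\}$. The set $\mathcal Y$ of labelings with finite score is nonempty. There is a $D$ such that, for all $y,y'\in\mathcal Y$ and $t\ge0$, some $z\in\mathcal Y$ equals $y$ at positions $\le t$ and equals $y'$ at positions $>t+D$.

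Unconstrained tagging has $D=0$, and the BIO scheme has $D=1$.

**(A2) Noise.** The variables $\xi_t(\sigma)$ are i.i.d. with a bounded density $p$.

The noise may be arbitrarily weak. With $k=0$ it perturbs only the emission scores.

Almost surely all scores are distinct. Let $y_1,y_2,\dots$ be the labelings in decreasing order of score, so that $y_1$ is the Viterbi path. Write

$$\Delta(y)=S(y_1)-S(y),\qquad\Delta_j=\Delta(y_j),$$

and let $d(y)$ be the Hamming distance from $y$ to $y_1$. SAPO gives entry $j\le n$ the weight $P_j=e^{S(y_j)}/\sum_{i\le n}e^{S(y_i)}$.

**Edits.** Split a set of positions into *clusters* by cutting wherever consecutive elements are more than $K$ apart. An *edit* is a labeling $e\in\mathcal Y$ whose disagreements with $y_1$ form one cluster, and its *cost* is $\Delta(e)$. A window meets at most one cluster of a set. Hence every $y\in\mathcal Y$ decomposes uniquely into edits, and $\Delta(y)$ is the sum of their costs. In particular, $y_2$ is an edit.

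**Local statistics.** A *local statistic* is a sum $G(y)=\sum_tg_t(y_1,y)$. Each $g_t$ is a deterministic function of the two labelings on window $t$, is bounded by $A$ in absolute value, and vanishes when they agree on that window. Three examples are:

- the number of edits in $y$;
- the distance $d(y)$;
- the net number of errors that $y$ corrects, measured against a fixed reference labeling.

**Two-best statistics.** At fixed $T$, and for functions $f$ of $(G,d)$, define

$$\nu=\lim_{\varepsilon\downarrow0}\frac{\mathbb P(\Delta_2\le\varepsilon)}{\varepsilon T},\qquad\langle f\rangle=\lim_{\varepsilon\downarrow0}\mathbb E\big[f(G(y_2),d(y_2))\mid\Delta_2\le\varepsilon\big].$$

Thus $\nu$ is the rate of near-ties per position, and $\langle\cdot\rangle$ describes the edit involved in a tie. Appendix A.2 shows that these limits exist, the second one when $\nu>0$.

**(A3) Near-ties occur.** There is a constant $\nu_0>0$ with $\nu\ge\nu_0$ for all large $T$.

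**Proposition 1.** *Assume (A1) and (A2), with no labeling forbidden. Then (A3) holds if either (i) $p$ is bounded away from zero on every compact interval, or (ii) all $s_t$ vanish.*

Case (i) covers any bounded model with Gaussian noise. Case (ii) with $k=K$ is the NK model with adjacent neighborhoods, up to the convention at the left end.

All asymptotic statements let $T\to\infty$ with $L,K,k,B,D,A,p,\nu_0$ fixed. The functions $s_t$ and $g_t$ may vary arbitrarily with $t$ and $T$. We write $o_P(1)$ for a term that tends to zero in probability.

### 2.2 Comparison and discussion

The perceptron corresponds to $n=1$ and the CRF to $n=|\mathcal Y|$. Our results concern list sizes $n=e^{o(T)}$.

If positions do not interact, each edit is a single flip and the list is generated by subset sums of the flip costs. This case is closely related to partitions of an integer into distinct parts [8, 9]. In a chain, edits can be long, can exclude one another, and have dependent costs. Moreover, near-ties are rare events, so knowing the typical local behavior of the Viterbi path is not enough. We show that none of this changes the leading constants.

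No stationarity is needed. The $s_t$ may be produced from the input by any encoder, provided that the noise is independent of them. The results are asymptotic in $T$, and the length at which they become accurate may be large when the noise is weak. They do not contradict the experiments in [3], which use short sentences.

## 3 Theoretical analysis

We treat short lists, long lists, the consequences for training, and general structures, in that order. All proofs are in the Appendix.

### 3.1 Limit law of a short list

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Order the finite sets $I\subset\mathbb N$ by $\sum_{i\in I}\Gamma_i$, as $I_1=\emptyset,I_2,I_3,\dots$. Let $e_1,e_2,\dots$ be the edits in increasing order of cost.

**Theorem 1 (Fixed list size).** *Assume (A1)–(A3) and fix $n$. With probability tending to one, the edits $e_1,\dots,e_n$ change sets of positions that are pairwise more than $K$ apart, and each $y_j$ with $j\le n$ consists of a subset $J_j$ of these edits. The sizes $d(e_1),\dots,d(e_n)$ are bounded in probability, and*

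$$\big(J_j,\ \nu T\Delta_j\big)_{j\le n}\ \Longrightarrow\ \Big(I_j,\ \sum_{i\in I_j}\Gamma_i\Big)_{j\le n}.$$

The limit has no parameters. It does not depend on the transitions, the number of labels or the noise distribution.

### 3.2 Range, diversity, and best entry of a long list

Call a position *ambiguous* if the top-$n$ labelings do not all agree there. A *recombination* is a labeling each of whose edits occurs in some entry of the list. Write $G_+=\max(G,0)$.

**Theorem 2 (Growing list size).** *Assume (A1)–(A3). Let $n\to\infty$ with $h=\ln n=o(T)$, and let $G$ be a local statistic.*

*(a) The score range is*
$$\Delta_n=\Big(\frac3{\pi^2}+o_P(1)\Big)\frac{h^2}{\nu T}.$$

*(b) Put $\bar g=(6\ln2/\pi^2)\langle G\rangle$. For each $\theta>0$, the fraction of entries with $|G(y_j)/h-\bar g|>\theta$ is $o_P(1)$. Moreover,*
$$\sum_{j\le n}P_jG(y_j)=(\bar g+o_P(1))\,h.$$

*(c) The best entry satisfies*
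$$\max_{j\le n}G(y_j)=\Big(\frac{\sqrt{6\langle G_+^2\rangle}}{\pi}+o_P(1)\Big)h.$$

*(d) Suppose also that $h=o(\sqrt T)$. Then the number of clusters of ambiguous positions, the number of ambiguous positions, and the maximum of $G$ over recombinations equal*
$$\Big(\frac3{\pi^2}\langle f\rangle+o_P(1)\Big)h^2$$
*with $f=1$, $f=d$ and $f=G_+$, respectively.*

Taking $G$ to be the number of edits gives $\langle G\rangle=\langle G^2\rangle=1$. A typical entry then has about $0.42\ln n$ edits, and the most altered entry has about $0.78\ln n$. In the range of (d), the list as a whole has about $0.30\ln^2n$ ambiguous regions. These three constants are the same for every model in the class.

### 3.3 Objective function and update term

Let $\mu_n(t,l)=\sum_{j\le n}P_j\mathbf 1\{y_j(t)=l\}$. Let $\mu_{\rm CRF}$ be the corresponding marginals of the distribution proportional to $e^{S(y)}$ on $\mathcal Y$. The perceptron, SAPO and the CRF use $\mu_1$, $\mu_n$ and $\mu_{\rm CRF}$, respectively, in their updates of the emission scores.

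**Corollary 1 (SAPO).** *Assume (A1)–(A3) and $\ln n=o(T)$. Then*
$$\frac{\|\mu_n-\mu_{\rm CRF}\|_1}{\|\mu_1-\mu_{\rm CRF}\|_1}=1+o_P(1).$$
*If also $n\to\infty$, then*
$$\|\mu_n-\mu_1\|_1=\Big(\frac{12\ln2}{\pi^2}\langle d\rangle+o_P(1)\Big)\ln n,$$
$$\ln\sum_{j\le n}e^{S(y_j)}=S(y_1)+\ln n-\Big(\frac3{\pi^2}+o_P(1)\Big)\frac{\ln^2n}{\nu T}.$$

So a subexponential list removes a vanishing share of the perceptron's error in approximating the CRF marginals. The last formula identifies what the list adds to the perceptron objective. Apart from a constant, it adds a term proportional to $-1/\nu$, which favors models with few near-ties.

**Corollary 2 (Near-optimal solutions).** *Assume (A1)–(A3). If $\delta\to0$ and $\delta T\to\infty$, then*
$$\frac1T\min\{\Delta(y):d(y)\ge\delta T\}=(1+o_P(1))\,\frac{\delta^2}{2\nu\langle d^2\rangle}.$$

### 3.4 Arbitrary output structures

The proofs above use the chain structure. One side of Theorem 2(a) holds without it.

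**Theorem 3 (General lower bound).** *Let $\mathcal Y\subseteq\{0,1\}^m$ and $S(y)=s(y)+\sum_i\xi_iy^{(i)}$, where $s:\mathcal Y\to\mathbb R$ is arbitrary and the $\xi_i$ are independent with densities at most $\varphi$. For every $n\le|\mathcal Y|$,*
$$\mathbb E\,\Delta_n\ge\frac{3\ln^2n}{2\pi^2\varphi m}.$$

For $T$ independent binary positions with uniform noise of density $\varphi$, we have $\nu=2\varphi$. Conditioning on the noise of one label gives $m=T$, and the bound then equals the asymptotic value in Theorem 2(a).

## 4 Worked examples

The following are calculations from the theorems. No experiments were run.

**The five-best list.** Sun et al. [3] use $n=5$. By Theorem 1, the first three entries use the edit sets $\emptyset,\{1\},\{2\}$, and each $P_j$ tends to $1/5$. Let $X_i=\Gamma_i-\Gamma_{i-1}$, with $\Gamma_0=0$.

- The fourth entry combines the first two edits when $\Gamma_1+\Gamma_2<\Gamma_3$. This has probability $\mathbb P(X_1<X_3)=1/2$.
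- A fourth edit appears in the list when $\Gamma_4<\Gamma_1+\Gamma_2$. This has probability $\mathbb P(X_3+X_4<X_1)=1/4$.

On a long input, SAPO's update therefore differs from the perceptron's in three short regions with probability tending to $3/4$, and in four with probability tending to $1/4$. For such small $n$, Theorem 1 should be used in place of the leading terms of Theorem 2.

**Reranking and lattice rescoring.** Let $G$ count corrected errors. At a tie the two competing labelings are exchangeable (Lemma 2), so $G$ is symmetric under $\langle\cdot\rangle$. Theorem 2 gives the following gains over the Viterbi path.

| Selection rule | Errors corrected | Range |
|---|---|---|
| SAPO-weighted average entry | $o_P(\ln n)$ | $1\ll\ln n\ll T$ |
| Best entry | $\big(\sqrt{3\langle G^2\rangle}/\pi+o_P(1)\big)\ln n$ | $1\ll\ln n\ll T$ |
| Best recombination | $\big(3\langle\lvert G\rvert\rangle/(2\pi^2)+o_P(1)\big)\ln^2n$ | $1\ll\ln n\ll\sqrt T$ |

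Even a perfect reranker gains only $O_P(1/T)$ in per-token accuracy for each unit of $\ln n$. Recombining the same list squares the order of the number of corrections. For independent binary positions, the last two gains are about $0.55\ln n$ and $0.15\ln^2n$.

## 5 Related work

Top-$n$ approximations are used for training in [3, 4, 5] and for contrastive learning in [10]. Huang [6] discusses the redundancy of $n$-best lists in parsing and proposes reranking a packed forest instead. The table above quantifies the corresponding advantage for chains.

The closest theoretical work is by Aldous, Bordenave and Lelarge [7]. For one dynamic program with random weights, they prove that changing a fraction $\delta$ of the optimal solution costs order $\delta^2$ per position. They conjecture that this holds widely for dynamic programming over random data, and support the conjecture with simulations of the NK model. Corollary 2 proves it for the class (A1)–(A3) and identifies the constant. Their particular example has a different noise pattern and is not in this class.

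The constants in Theorem 2 are those of partitions into distinct parts [8, 9]. For memoryless channels, ordering error patterns by such partitions is the basis of ORBGRAND decoding [11]. The picture of low-energy states as independent two-level excitations comes from the physics of glasses [12]. Our contribution is to prove that this picture describes the $n$-best list of interacting chains throughout the stated range of $n$.

Two tools are adapted from earlier work. Our walls are a version of the barriers used to construct infinite Viterbi paths [13, 14]. Conditioning on all but one noise variable is the isolation argument of [15, 16]. Röglin and Teng [17] extend that argument to bound the probability that several solutions are nearly optimal, which is the closest predecessor of Theorem 3 that we know.

## 6 Conclusions and future work

For long smoothed chains with a positive rate of near-ties, a short $n$-best list is asymptotically generated by independent local edits with Poisson costs. For longer subexponential lists, two-best statistics determine the score range, the typical entry and the best entry. This quantifies both how far SAPO moves from the perceptron and how much reranking can gain.

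Useful finite-length error bounds remain open. So does the analogous law for parse trees, matchings and grids, where cheap edits need not be local and we have only Theorem 3.

## References

[1] J. Lafferty, A. McCallum, F. Pereira. Conditional random fields: probabilistic models for segmenting and labeling sequence data. ICML, 2001.

[2] M. Collins. Discriminative training methods for hidden Markov models. EMNLP, 2002.

[3] X. Sun, S. Ma, Y. Zhang, X. Ren. Towards easier and faster sequence labeling for natural language processing: a search-based probabilistic online learning framework (SAPO). arXiv:1503.08381.

[4] R. McDonald, K. Crammer, F. Pereira. Online large-margin training of dependency parsers. ACL, 2005.

[5] K. Pillutla, V. Roulet, S. Kakade, Z. Harchaoui. A smoother way to train structured prediction models. arXiv:1902.03228.

[6] L. Huang. Forest reranking: discriminative parsing with non-local features. ACL, 2008.

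[7] D. Aldous, C. Bordenave, M. Lelarge. Dynamic programming optimization over random data: the scaling exponent for near-optimal solutions. SIAM J. Comput. 38, 2009.

[8] G. H. Hardy, S. Ramanujan. Asymptotic formulae in combinatory analysis. Proc. London Math. Soc. 17, 1918.

[9] P. Erdős, J. Lehner. The distribution of the number of summands in the partitions of a positive integer. Duke Math. J. 8, 1941.

[10] Y. Liu, M. Sun. Contrastive unsupervised word alignment with non-local features. AAAI, 2015.

[11] K. Duffy, W. An, M. Médard. Ordered reliability bits guessing random additive noise decoding. IEEE Trans. Signal Process. 70, 2022.

[12] P. W. Anderson, B. Halperin, C. Varma. Anomalous low-temperature thermal properties of glasses and spin glasses. Phil. Mag. 25, 1972.

[13] A. Caliebe, U. Rösler. Convergence of the maximum a posteriori path estimator in hidden Markov models. IEEE Trans. Inf. Theory 48, 2002.

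[14] J. Lember, J. Sova. Existence of infinite Viterbi path for pairwise Markov models. arXiv:1708.03799.

[15] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica 7, 1987.

[16] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 2006.

[17] H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. FOCS, 2009.

## Appendix A: Proof

We first cut the chain into independent blocks. We then analyze near-ties within a block and sum over blocks. Constants $c,C>0$ do not depend on $T$, $s_t$ or $g_t$, and $C_\ell$ may also depend on a block length $\ell$. Write $s(y)=\sum_ts_t(y)$.

### A.1 Walls and blocks

Choose two bounded intervals of positive probability under $p$, at distance $\eta>0$ from each other. Let $\omega$ be the diameter of their union. A noise variable has *type* $+$ if it lies in the upper interval, $-$ if it lies in the lower one, and $0$ otherwise. Let $\mathcal T$ record all types. Given $\mathcal T$, the variables are independent. Each has one of at most three fixed densities, all bounded by a constant $\varphi$.

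Fix a maximizer $\hat y$ of $s$ on $\mathcal Y$, and an integer $m_0$ with
$$m_0\eta\ge\eta+(8B+2\omega)(D+K).$$
Cut the positions into consecutive *frames* of length $W=2D+(2m_0+3)K$, ignoring any remainder. From left to right, a frame has seven pieces, of lengths
$$D,\quad K,\quad m_0K,\quad K,\quad m_0K,\quad D,\quad K.$$
The third and fifth pieces are its *arms*, and the fourth is its *core*. Together these three form its *middle*.

A frame is a *wall* if, for every $t$ in it, $\xi_t(\sigma_t(\hat y))$ has type $+$ and every other $\xi_t(\sigma)$ has type $-$. Frames are walls independently, each with probability at least $c$.

**Lemma 1.** *Suppose that $y\in\mathcal Y$ differs from $\hat y$ on the core of a wall. Then some $z\in\mathcal Y$ equals $y$ outside the wall, equals $\hat y$ on its core, and has $S(z)\ge S(y)+\eta$.*

*Proof.* Suppose first that each arm contains $K$ consecutive positions where $y=\hat y$. Exchange the stretches of $y$ and $\hat y$ between these two runs. This turns $y$ into $z$ and $\hat y$ into $z'$.

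On each window, $z$ and $z'$ coincide with $y$ and $\hat y$ in some order. Thus $z,z'\in\mathcal Y$ and $s(z)+s(z')=s(y)+s(\hat y)$. Since $s(z')\le s(\hat y)$, we get $s(z)\ge s(y)$. Every part that changes from $y$ to $z$ gains at least $\eta$ in noise, and at least one part changes.

Otherwise, $y$ differs from $\hat y$ at $m_0$ or more positions of one arm. Apply (A1) twice to obtain $z\in\mathcal Y$ that equals $\hat y$ on pieces two to five, and equals $y$ before the frame and from piece seven onward. Define $z'$ likewise with $y$ and $\hat y$ exchanged.

The identity $s_t(z)+s_t(z')=s_t(y)+s_t(\hat y)$ can fail only at the $2(D+K)$ positions of the frame outside its middle. Hence $s(z)\ge s(y)-8B(D+K)$. The noise gains at least $m_0\eta$ in the middle and loses at most $2\omega(D+K)$ elsewhere. The choice of $m_0$ completes the proof. ∎

Let $\mathcal Y^\circ$ be the set of labelings in $\mathcal Y$ that equal $\hat y$ on every wall core. By Lemma 1, every labeling with $\Delta<\eta$ belongs to $\mathcal Y^\circ$, including $y_1$.

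A *block* is a maximal interval of positions outside the wall cores. Each window meets exactly one block, and we assign its score and noise variables to that block. Therefore $\mathcal Y^\circ$ is a product over blocks, $\Delta$ and $G$ are additive over blocks on $\mathcal Y^\circ$, and the blocks are independent given $\mathcal T$. A block of length $\ell$ has at most $C\ell$ noise variables and contributes at most $C\ell$ to $|G|$.

A long block contains many consecutive frames that are not walls. So the length of the block containing any given position has a uniformly exponential tail. Writing $\ell_b$ for the length of block $b$, we have for every $r\ge0$

$$\lim_{\ell_0\to\infty}\ \sup\ \frac1T\,\mathbb E\sum_b\ell_b^{\,r}\,\mathbf 1\{\ell_b>\ell_0\}=0,\tag{1}$$

where the supremum is over $T$ and the scores. In particular, $\mathbb E\sum_b\ell_b^{\,r}=O(T)$.

Define
$$Z(\beta,\lambda)=\sum_{y\in\mathcal Y}e^{-\beta\Delta(y)+\lambda G(y)},$$
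and let $Z^\circ$ be the same sum over $\mathcal Y^\circ$. Given $y$, repair its violated walls one at a time by Lemma 1. Each repair lowers $\Delta$ by at least $\eta$ and changes $G$ by at most $C$. The original $y$ is determined by the repaired labeling, the set of violated walls, and at most $L^W$ choices per violated wall. Consequently,

$$0\le\ln Z(\beta,\lambda)-\ln Z^\circ(\beta,\lambda)\le TL^We^{-\beta\eta+C|\lambda|}.\tag{2}$$

### A.2 Near-ties in one block

For a block $b$, let $c_1(b)\le c_2(b)$ be the score gaps of its second-best and third-best labelings. Set them to $\infty$ if these labelings do not exist. The second-best labeling is a single edit $e_b$, which we identify with the ordered pair (best, second-best).

**Lemma 2.** *Condition on $\mathcal T$ and consider a block of length $\ell$. For all $x>0$,*
$$\mathbb P(c_1\le x)\le C\ell x,\qquad\mathbb P(c_2\le x)\le C_\ell x^2.\tag{3}$$
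*There is a symmetric measure $v_b$ on ordered pairs of block labelings, of total mass at most $C\ell$, with the following property. For fixed $M$ and measurable $H$ with $|H|\le1$,*
$$\mathbb E\big[H(c_1/\varepsilon,e_b)\,\mathbf 1\{c_1\le M\varepsilon\}\big]=\varepsilon\int_0^M\!\!\int H(u,e)\,v_b(de)\,du+o(\varepsilon)\tag{4}$$
*as $\varepsilon\to0$. The error is uniform over $H$ and over all blocks of length $\ell$.*

*Proof.* Fix a noise variable $\xi$ that is used by some block labelings but not by all. The best labeling using $\xi$ and the best labeling not using it do not depend on $\xi$. Their score difference is $\xi-a$, where $a$ depends only on the other variables. If $c_1\le x$, then $0<\xi-a\le x$ for some such variable. A union bound gives the first inequality.

The zero-one vectors recording the variables used by three distinct labelings are not collinear. So two score differences among them depend on some two noise variables through an integer matrix with nonzero determinant. Their joint density is at most $\varphi^2$. A union bound over triples gives the second inequality.

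For each ordered pair $(y,y')$ of distinct block labelings, choose $t$ with $y(t)\ne y'(t)$. Let $\xi=\xi_t(\sigma_t(y))$, let $q$ be its conditional density, and write $S(y)-S(y')=\xi-a$. Then $a$ is independent of $\xi$. It contains $\xi_t(\sigma_t(y'))$ with coefficient one, so its density is at most $\varphi$.

Let $F$ be the event that $y$ is the best labeling using $\xi$ and $y'$ is the best labeling not using it. This event does not depend on $\xi$. Outside $\{c_2\le M\varepsilon\}$, the random variable on the left of (4) equals
$$\sum_{(y,y')}\mathbf 1_F\,\mathbf 1\{0<\xi-a\le M\varepsilon\}\,H\big((\xi-a)/\varepsilon,(y,y')\big).$$
By (3), the exceptional event contributes at most $C_\ell M^2\varepsilon^2$. The expectation of one summand is
$$\varepsilon\int_0^MH(u,(y,y'))\,\mathbb E[\mathbf 1_F\,q(a+\varepsilon u)]\,du.$$
Set $v_b(y,y')=\mathbb E[\mathbf 1_F\,q(a)]$. We have
$$\mathbb E|q(a+x)-q(a)|\le\varphi\,\|q(\cdot+x)-q\|_{L^1}\to0\qquad(x\to0),$$
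and there are at most three possible densities $q$. This proves (4). Taking $H=1$ and using (3) bounds the total mass.

Finally, consider the part of the hyperplane $S(y)=S(y')$ on which both labelings beat all others. The number $v_b(y,y')$ is the surface integral of the noise density over this set, divided by the norm of the coefficient vector of $S(y)-S(y')$. This description is symmetric in $y$ and $y'$. ∎

At fixed $T$, the probability that two blocks both have $c_1\le\varepsilon$ is $O(\varepsilon^2)$. Hence the limits in Section 2.1 exist, and

$$\nu T\langle f\rangle=\mathbb E\sum_b\int f\,dv_b.\tag{5}$$

By (1), $\nu$ is bounded. Under (A3), every moment of $d$ and $G$ under $\langle\cdot\rangle$ is also bounded uniformly in $T$.

### A.3 Sums over blocks

**Lemma 3.** *Let $\varepsilon\to0$ with $\varepsilon T\to\infty$. Given $\mathcal T$, let $X_b$ be a function of the variables of block $b$. Let $H(u,e)$ depend only on $u$, $G(e)$ and $d(e)$, with $H(\infty,\cdot)=0$. Put $\psi_\ell(u)=C\ell^r\min(1,e^{C\ell-u})$ for some constants $C,r$. Suppose that in every block of length $\ell$,*
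$$|X_b|\le\psi_\ell(c_1/\varepsilon),\qquad|H(u,e)|\le\psi_\ell(u),\qquad|X_b-H(c_1/\varepsilon,e_b)|\le C_\ell e^{-c_2/\varepsilon}.$$
*Then*
$$\sum_bX_b=\varepsilon T\Big(\nu\Big\langle\int_0^\infty H(u,\cdot)\,du\Big\rangle+o_P(1)\Big).$$

*Proof.* For a nonnegative nonincreasing function $\psi$, (3) gives
$$\mathbb E[\psi(c_1/\varepsilon)\mid\mathcal T]\le C\ell\varepsilon\int_0^\infty\psi.$$
So the conditional expectations of $|X_b|$ and $X_b^2$ are at most $\varepsilon$ times a polynomial in $\ell_b$. By (1), the conditional variance of $\sum_bX_b$ has expectation $O(\varepsilon T)=o((\varepsilon T)^2)$. It therefore suffices to estimate the conditional mean.

By (1) and (5), blocks longer than $\ell_0$ contribute, in expectation, an arbitrarily small multiple of $\varepsilon T$ to each side once $\ell_0$ is large. For a shorter block, (3) gives two estimates:

- replacing $X_b$ by $H(c_1/\varepsilon,e_b)$ costs at most $C_\ell\varepsilon^2$;
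- discarding the range $u>M$ costs at most $C_\ell(M+1)e^{-M}\varepsilon$.

Apply (4) and let $M\to\infty$. The conditional mean over short blocks is
$$\varepsilon\sum_{b:\,\ell_b\le\ell_0}\int_0^\infty\!\!\int H\,dv_b\,du+o(\varepsilon T).$$

Index this sum by the starting position of the block, with a zero term where no short block starts. Each term is bounded and depends only on types within a bounded distance of its index. The sum therefore has variance $O(T)$. Letting $\ell_0\to\infty$ and using (5) finishes the proof. ∎

The last step also shows that the total mass of the measures $v_b$ is $T(\nu+o_P(1))$.

### A.4 Proof of Theorem 1

Put $\varepsilon=1/(\nu T)$ and fix $M$. The expected number of blocks with $c_2\le M\varepsilon$ is at most
$$\mathbb E\sum_b\min\big(C_{\ell_b}M^2\varepsilon^2,\ C\ell_bM\varepsilon\big),$$
which tends to zero by (1). Similarly, the expected number of blocks with $\ell_b>\ell_0$ and $c_1\le M\varepsilon$ is uniformly small for large $\ell_0$. This gives the claim about edit sizes.

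Given $\mathcal T$, the points $c_1(b)/\varepsilon$ are independent. For a block of length at most $\ell_0$, the point lies in $[0,M]$ with probability $O(\varepsilon)$. By (4) and the total-mass estimate, the conditional expected number of points in each subinterval of $[0,M]$ tends in probability to its length. The law of small numbers, followed by $\ell_0\to\infty$, shows that these points converge to a unit-rate Poisson process on $[0,M]$.

With probability tending to one, the labelings with $\Delta\le M\varepsilon$ are thus exactly the combinations of the edits $e_b$ whose total cost is at most $M\varepsilon$. Edits in different blocks are more than $K$ apart. The finite subset sums of the $\Gamma_i$ are almost surely distinct, and $\mathbb P(\Gamma_n<M)\to1$ as $M\to\infty$. The theorem follows. ∎

### A.5 Proof of Theorem 2

Set
$$\beta=\frac{\pi^2\nu T}{6h},\qquad E_n=\frac h{2\beta}=\frac{3h^2}{\pi^2\nu T},\qquad\Psi(x)=\int_0^\infty\ln(1+e^{x-u})\,du.$$
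Then $\beta\to\infty$, $\beta=o(T)$ and $E_n=o(h)$. Direct calculation gives
$$\Psi(0)=\frac{\pi^2}{12},\qquad\Psi'(0)=\ln2,\qquad0\le\Psi''\le1,\qquad\Psi(x)\le\frac{x_+^2}2+\frac{\pi^2}6.$$

Fix $a>0$ and $\lambda\in\mathbb R$. The quantity $\ln Z^\circ(a\beta,\lambda)$ is a sum of block terms $X_b$, with
$$0\le X_b\le\ln\big(1+e^{C\ell-a\beta c_1}\big),\qquad0\le X_b-\ln\big(1+e^{-a\beta c_1+\lambda G(e_b)}\big)\le C_\ell e^{-a\beta c_2}.$$
Apply Lemma 3 with $\varepsilon=1/(a\beta)$. The error in (2) is $o(T/\beta)=o(h)$, so

$$\ln Z(a\beta,\lambda)=h\Big(\frac{6\langle\Psi(\lambda G)\rangle}{\pi^2a}+o_P(1)\Big).\tag{6}$$

In particular, $\ln Z(a\beta,0)=h\big(1/(2a)+o_P(1)\big)$.

**Part (a).** Let $N(x)$ count the labelings with $\Delta\le xE_n$. For fixed $x>0$, the inequality $N(x)\le e^{a\beta xE_n}Z(a\beta,0)$ with $a=x^{-1/2}$ gives $\ln N(x)\le(\sqrt x+o_P(1))h$.

For the reverse inequality, consider the distribution proportional to $e^{-a\beta\Delta}$. Use Chernoff's bound and (6) at $a\pm\gamma$. The mass of $\{|\Delta/E_n-a^{-2}|>\theta\}$ is at most
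$$2\exp\big(h[-\gamma\theta/2+O(\gamma^2)+o_P(1)]\big),$$
which is $o_P(1)$ for small fixed $\gamma$. Hence, with probability tending to one,
$$N(a^{-2}+\theta)\ge\tfrac12\,Z(a\beta,0)\,e^{a\beta E_n(a^{-2}-\theta)}=\exp\big(h[1/a-a\theta/2+o_P(1)]\big).$$
Letting $\theta\downarrow0$, we obtain for every fixed $x>0$

$$\ln N(x)=(\sqrt x+o_P(1))\,h.\tag{7}$$

Taking $x$ on either side of $1$ proves (a). It also shows that $n\le|\mathcal Y|$ for large $T$.

**Part (c).** By passing to subsequences, assume that $\langle G_+^2\rangle\to V$. For every list entry $y$ and fixed $a,\lambda>0$,
$$\lambda G(y)\le a\lambda\beta\Delta_n+\ln Z(a\lambda\beta,\lambda).$$
Part (a), (6) and the upper bound on $\Psi$ give
$$\max_{j\le n}\frac{G(y_j)}h\le\frac a2+\frac{3V}{\pi^2a}+\frac1{a\lambda^2}+o_P(1).$$
Let $\lambda\to\infty$ and minimize over $a$. The result is the upper bound $\sqrt{6V}/\pi$.

If $V=0$, the entry $y_1$ gives the lower bound. Otherwise fix $a>\sqrt{6V}/\pi$. Form $y$ by applying every edit $e_b$ with $\beta c_1(b)\le G(e_b)/a$. Use Lemma 3 with $\varepsilon=1/\beta$ and the two functions $u\mathbf 1\{u\le G/a\}$ and $G\mathbf 1\{u\le G/a\}$. It gives
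$$\frac{\Delta(y)}{E_n}=\frac{6V}{\pi^2a^2}+o_P(1),\qquad\frac{G(y)}h=\frac{6V}{\pi^2a}+o_P(1).$$
The first limit is below one, so $y$ is in the list with probability tending to one. Let $a\downarrow\sqrt{6V}/\pi$.

**Part (b).** Taylor's theorem gives $6\langle\Psi(\lambda G)\rangle/\pi^2\le\frac12+\lambda\bar g+C\lambda^2$. For $\lambda,\gamma>0$, the number of labelings with $\Delta\le(1+\gamma)E_n$ and $G>(\bar g+\theta)h$ is at most
$$Z(\beta,\lambda)\,e^{(1+\gamma)h/2-\lambda(\bar g+\theta)h}\le\exp\big(h[1+\gamma/2+C\lambda^2-\lambda\theta+o_P(1)]\big).$$
Choose $\lambda$ small and then $\gamma$ smaller. The bound is then at most $n^{1-c}$ with probability tending to one, where $c>0$ depends on $\theta$. The same argument applies to $-G$. With (a), this proves the first claim.

Next, $P_j\le e^{\Delta_n}/n=n^{-1+o_P(1)}$, so the exceptional entries have total weight $o_P(1)$. By (c) for $G$ and $-G$, we have $\max_{j\le n}|G(y_j)|=O_P(h)$. The formula for the weighted average follows.

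**Part (d).** Here $E_n\to0$ and $E_nT\to\infty$. With probability tending to one, $\Delta_n\le2E_n<\eta$, so the whole list lies in $\mathcal Y^\circ$. An edit occurs in the list exactly when its cost is at most $\Delta_n$.

Lemma 3 with $H=0$ gives
$$\sum_b\ell_b\,\mathbf 1\{c_2(b)\le2E_n\}=o_P(h^2).$$
In every block not counted here, the only edit that can occur is $e_b$. Each of the three quantities in (d) therefore equals
$$\sum_bf(e_b)\,\mathbf 1\{c_1(b)\le\Delta_n\}+o_P(h^2)$$
for the stated nonnegative $f$. The sum is monotone in $\Delta_n$. Bracket $\Delta_n$ by $(1\pm\theta)E_n$, apply Lemma 3, and let $\theta\downarrow0$. The result is $\nu TE_n\langle f\rangle+o_P(h^2)$, as claimed. ∎

### A.6 Proofs of the corollaries

*Corollary 1.* We have $\|\mu_n-\mu_1\|_1=2\sum_jP_jd(y_j)$. Theorem 2(b) gives the stated formula when $n\to\infty$. Together with Theorem 1, it also gives the bound $O_P(h+1)$ for every sequence with $h=\ln n=o(T)$.

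Take $\varepsilon=\sqrt{(h+1)/T}$. By Lemma 3, the number of blocks with $c_1\le\varepsilon$ is $(\nu+o_P(1))\varepsilon T$. Fix such a block, and consider the labelings that agree with $y_1$ on it and on its adjacent cores. Applying $e_b$ maps them injectively to labelings that disagree there. It multiplies their CRF weight by $e^{-c_1}\ge1/2$.

The CRF thus disagrees with $y_1$ on this stretch with probability at least $1/3$. Each position belongs to at most two such stretches. So $\|\mu_1-\mu_{\rm CRF}\|_1\ge c\varepsilon T$ with probability tending to one. Since $\varepsilon T/(h+1)\to\infty$, the triangle inequality proves the first claim.

For the objective, let $R=n^{-1}\sum_{j\le n}e^{-\Delta_j}$. Clearly $R\ge e^{-\Delta_n}$. By (7), with probability tending to one, at most a fraction $n^{-c}$ of the entries have gap below $(1-\theta)E_n$. On this event,
$$R\le e^{-(1-\theta)E_n}\big(1+n^{-c}E_ne^{E_n}\big).$$
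Since $E_n=o(h)$, we conclude that $-\ln R=(1+o_P(1))E_n$. ∎

*Corollary 2.* Choose $n$ with $\ln n\sim(1\pm\theta)\pi\delta T/\sqrt{6\langle d^2\rangle}$, and apply Theorem 2(c) to $G=d$. With probability tending to one, the larger list contains a labeling with $d\ge\delta T$ and the smaller list does not. The required minimum gap therefore lies between the two values of $\Delta_n$. Apply Theorem 2(a) and let $\theta\downarrow0$. ∎

### A.7 Proofs of Proposition 1 and Theorem 3

*Proposition 1.* We first show that, for each $t$ and small $\varepsilon$, with probability at least $c\varepsilon$ some labeling with $\Delta\le\varepsilon$ differs from $y_1$ in window $t$.

In case (i), fix one variable $\xi=\xi_t(\sigma)$. With probability at least $c$, all other noise variables with index within $K$ of $t$ are bounded by $C$. Any labeling can be made to use or avoid $\xi$ by changing labels only in window $t$. On this event, the threshold $a$ at which the best user and best non-user of $\xi$ tie is therefore bounded by a constant. So $\mathbb P(|\xi-a|\le\varepsilon)\ge c\varepsilon$.

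In case (ii), condition on all variables except those whose parts contain position $t$. Let $M_l$ be the best score with label $l$ at $t$. The remaining variables split into $L$ groups according to this label, so the $M_l$ are conditionally i.i.d. with a continuous law. Each differs from a common constant by at most the sum of the absolute values in its group. The distance between their median and upper quartile is therefore bounded by a constant.

Cover this range by $O(1/\varepsilon)$ cells of length at most $\varepsilon$. By Cauchy–Schwarz, $M_1$ and $M_2$ fall in the same cell with probability at least $c\varepsilon$. Independently, all other $M_l$ lie below the median with probability $2^{2-L}$. This proves the claim.

At fixed $T$, the argument for (3) gives $\mathbb P(\Delta_3\le\varepsilon)=O(\varepsilon^2)$. Sum the claim over $t$ and let $\varepsilon\downarrow0$ to obtain
$$cT\le(K+1)\,\mathbb E\sum_b\int d(e)\,v_b(de).$$
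By (1), blocks longer than a suitable constant $\ell_0$ contribute at most $cT/2$ to the right side. By (5), the other blocks contribute at most $(K+1)\ell_0\nu T$. Hence $\nu\ge c/(2(K+1)\ell_0)$. ∎

*Theorem 3.* Let $Z_\beta=\sum_ye^{-\beta\Delta(y)}$, and let $\mathcal H_\beta$ be the entropy of the normalized distribution. Given the other noise variables, coordinate $i$ is either constant on $\mathcal Y$ or has log-odds $\beta\xi_i+a$, with $a$ independent of $\xi_i$. The binary entropy, as a function of log-odds, has integral
$$2\int_0^\infty\Big[\ln(1+e^{-z})+\frac z{1+e^z}\Big]dz=\frac{\pi^2}3.$$
Subadditivity of entropy gives $\mathbb E\mathcal H_\beta\le\pi^2\varphi m/(3\beta)$.

The function $\beta^{-1}\ln Z_\beta$ has derivative $-\mathcal H_\beta/\beta^2$ and tends to zero as $\beta\to\infty$. Integrating yields $\mathbb E\ln Z_\beta\le\pi^2\varphi m/(6\beta)$. Since $Z_\beta\ge ne^{-\beta\Delta_n}$,
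$$\mathbb E\Delta_n\ge\frac{\ln n}\beta-\frac{\pi^2\varphi m}{6\beta^2}.$$
For $n\ge2$, take $\beta=\pi^2\varphi m/(3\ln n)$. The case $n=1$ is immediate. ∎
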